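# A Characterization of the Pareto Sets of Planar Location Problems with Strictly Quasiconvex Criteria

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly which subsets of the plane are the Pareto set of finitely many continuous, strictly quasiconvex criteria with bounded level sets. A set with more than one point occurs if and only if three conditions hold. It is compact and connected. Its complement is covered by a compact family of rays that meet it exactly at their origins. Its boundary is covered by finitely many arcs contained in it, each swept by a compact family of separating lines.

For a connected polygonal set this reduces to a finite test: a ray must escape through every exterior corner. Every such set is the Pareto set of robust minisum location problems of three kinds: planar squared Euclidean with worst-case cost, planar rectilinear with minmax regret, and three-dimensional squared Euclidean with minmax regret. In the last case the third dimension cannot always be dropped.

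KEY WORDS: multi-criteria location; Pareto set; external visibility; inverse problem; minmax regret

## 1. INTRODUCTION

A recurring aim of multi-criteria location theory is to describe the set of Pareto-optimal sites geometrically. This set is the region over which a group of decision makers has to negotiate. If each of them minimizes the Euclidean distance to one point, it is a convex polygon (Kuhn, 1967). With richer criteria it can have dents, bottlenecks and one-dimensional branches.

Two kinds of general results are available. The first reduces the number of criteria. Ward (1989) showed that the efficient set of a convex problem in $\mathbb R^d$ is determined by the subproblems with at most $d$ criteria, and Malivert and Boissard (1994) treated strictly quasiconvex criteria. For planar minmax regret location, Fernández *et al.* (2001) proved that two criteria give a polygonal chain and that such chains enclose the Pareto set of three criteria. Rodríguez-Chía and Puerto (2002) and Nickel *et al.* (2005) carried this description to other convex objectives in the plane.

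The second kind is topological. Under suitable convexity assumptions, efficient sets are connected or contractible (Peleg, 1972; Warburton, 1983; Luc, 1985). For strongly convex criteria they are continuous images of a simplex (Hamada *et al.*, 2020; Mizota *et al.*, 2021).

These results start from the criteria and derive properties of the solution set. They leave open which regions occur. In this paper we answer that question in the plane for continuous, strictly quasiconvex criteria with bounded level sets. The set is prescribed point by point, and no smoothness is assumed. We know of no earlier characterization of this kind.

The decisive property is visibility from outside: the complement must be covered by a compact family of rays leaving the set. Theorem 5.1 shows that a compact connected set with more than one point is a Pareto set exactly when it has this property and its boundary is covered by finitely many *separated* arcs lying in it. The latter condition is automatic for piecewise smooth boundaries.

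For connected polygonal sets, one escaping ray per exterior corner is necessary and sufficient (Theorem 6.1). This is a strict form of the weak external visibility studied by Toussaint and Avis (1982) in connection with convex hull algorithms. The criteria can then be taken from robust minisum location models. So, as far as polygonal Pareto sets are concerned, these models are as general as arbitrary strictly convex preferences.

The sufficiency proofs rest on a planar observation. A ray that avoids a connected set cannot enter its convex hull from outside. We therefore grow connected subsets of the given region, thicken them, and use their convex hulls as level sets. Building a function from nested convex sets, and rescaling it to obtain convexity, are classical ideas (de Finetti, 1949; Kannai, 1977).

Section 2 gives the definitions. Section 3 constructs one criterion that increases along prescribed rays. Section 4 characterizes bicriteria Pareto sets, and Section 5 contains the general theorem. Section 6 deals with polygonal sets and location models, and Section 7 lists what remains open.

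## 2. THE MODEL

A *criterion* is a continuous function $f:\mathbb R^2\to\mathbb R$ whose level sets $\{f\le t\}$ are bounded and which is strictly quasiconvex:
$$f(x)<\max\{f(p),f(q)\}\quad\text{whenever } p\ne q \text{ and } x \text{ lies strictly between } p \text{ and } q.$$
A criterion has a unique minimizer on every nonempty closed convex set. On a line it increases strictly on both sides of that minimizer. We write $\mathcal X^*_{\rm par}(f_1,\dots,f_Q)$ for the set of Pareto-optimal points under minimization.

The main examples come from location. A scenario $w$ assigns non-negative weights with sum one to a finite set $A$ of demand points. Its cost is $f_w(x)=\sum_{z\in A}w_z\|x-z\|^2$, with minimizer $x(w)=\sum_z w_zz$. A decision maker with a finite scenario set $W$ may minimize the worst-case cost or the worst-case regret:
$$C_W(x)=\max_{w\in W}f_w(x),\qquad R_W(x)=\max_{w\in W}\big[f_w(x)-\min f_w\big]=\max_{w\in W}\|x-x(w)\|^2. \tag{1}$$
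The last identity is Lemma 2.1 of Fernández *et al.* (2001). In the plane both functions are criteria. Replacing $\|x-z\|^2$ by $\|x-z\|_1$ in $f_w$ gives the *rectilinear regret*, which is convex but not strictly convex.

**Definition 2.1**
The *ray* $(a,v)$ is the half-line $\{a+\tau v:\tau\ge0\}$ with origin $a$ and unit direction $v$. Sets of rays are regarded as subsets of $\mathbb R^2\times S^1$.

- A function $g$ *rises* along the ray if $g(a)<g(x)$ for every other point $x$ of it.
- The ray is an *exit* of a compact set $E$ if it meets $E$ exactly in $a$.
- The set $E$ is *externally visible* if a compact set of exits covers $\mathbb R^2\setminus E$.

**Definition 2.2**
An arc $\gamma:[0,1]\to\mathbb R^2$ is *separated* if there is a compact set $N\subset[0,1]\times S^1$, projecting onto $[0,1]$, such that
$$(s-t)\,\langle n,\gamma(s)-\gamma(t)\rangle>0\qquad\text{for all }(t,n)\in N,\ s\ne t. \tag{2}$$

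Thus a line through $\gamma(t)$ separates the earlier points from the later ones. Segments and graphs of continuous functions are separated, with constant $n$. Every regular $C^1$ arc is a finite union of such graphs.

The next lemma collects standard facts.

**Lemma 2.1**
Let $f_1,\dots,f_Q$ be criteria and put $U(x)=\{y:f_i(y)<f_i(x)\text{ for all }i\}$.

1. A point $x$ is Pareto-optimal if and only if $U(x)=\emptyset$. In particular, adding criteria can only enlarge the Pareto set.
2. The Pareto set is compact and connected, and it dominates every other point.
3. If all boundary points of a compact set are Pareto-optimal, so are all its points.

**Proof**
If $y\neq x$ is at least as good as $x$ for all criteria, their midpoint belongs to $U(x)$. This proves statement 1 and shows that the Pareto set is closed. It is bounded because each of its points satisfies $f_i(x)\le f_i(0)$ for some $i$.

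The unique minimizer of $y\mapsto\max_i[f_i(y)-f_i(x)]$ depends continuously on $x$. It is Pareto-optimal, is at least as good as $x$, and equals $x$ if $x$ is Pareto-optimal. This proves statement 2.

Finally, if $y\in U(x)$, all criteria increase on the prolongation of $[y,x]$ beyond $x$. No point of this half-line is Pareto-optimal, and it meets the boundary of every compact set containing $x$. □

**Lemma 2.2**
Let $S\subset\mathbb R^2$ be connected. A ray that meets $\operatorname{conv}S$ but not $S$ has its origin in $\operatorname{conv}S$.

**Proof**
The line containing the ray meets $S$, since otherwise $S$ and its hull would lie in one of its open half-planes. It meets $S$ behind the origin. Hence the origin lies between two points of $\operatorname{conv}S$. □

## 3. THE SINGLE OBJECTIVE PROBLEM

Call a continuous function $g\ge0$ on a metric space *unimodal with minimizer $y$* if $g(y)=0$, its level sets are compact, and every $x\ne y$ is joined to $y$ by a path on which $g<g(x)$ except at the initial point. Its level sets are connected. They depend continuously on the level in the Hausdorff metric, because $\{g\le t\}$ is the closure of $\{g<t\}$ for $t>0$.

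We first show how to extend unimodal functions and then how to turn them into criteria.

**Lemma 3.1**
Let $(X,\rho)$ be a geodesic metric space with compact closed balls, and let $g_0$ be unimodal on a compact set $Y\subset X$. Let $\mathcal C\subset Y\times X$ be closed. Assume that $g_0(a)<g_0(x)$ whenever $(a,x)\in\mathcal C$ and $x\in Y\setminus\{a\}$. Then $g_0$ has a unimodal extension $g$ to $X$ such that $g(a)<g(x)$ whenever $(a,x)\in\mathcal C$ and $x\ne a$.

**Proof**
We may add all pairs $(a,a)$, $a\in Y$, to $\mathcal C$. Put
$$\omega_0(r)=\sup\{g_0(a)-g_0(b):(a,x)\in\mathcal C,\ b\in Y,\ \rho(b,x)\le r\}.$$
This function is non-negative, bounded and non-decreasing. It tends to zero with $r$, since otherwise compactness would give $(a,b)\in\mathcal C$ with $b\in Y$ and $g_0(a)>g_0(b)$.

The function $\omega(r)=r+\int_1^2\omega_0(rs)\,ds$ is continuous, strictly increasing and unbounded. It satisfies $\omega(0)=0$ and $\omega(r)>\omega_0(r)$ for $r>0$. Define
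$$g(x)=\min_{b\in Y}\big[g_0(b)+\omega(\rho(b,x))\big].$$
Then $g$ is continuous and has compact level sets.

If $(a,x)\in\mathcal C$, every term with $b\ne x$ exceeds $g_0(a)$. Taking $a=x$ shows that $g$ extends $g_0$. Taking $x\notin Y$ gives the required inequality.

From $x\notin Y$, follow a geodesic to a minimizing $b$, and then a descending path in $Y$. Along this path $g<g(x)$ after the initial point. Hence $g$ is unimodal. □

**Proposition 3.1**
Let $\mathcal S$ be a compact set of rays. If a unimodal function on $\mathbb R^2$ rises along all rays of $\mathcal S$, then so does some criterion with the same minimizer.

For the proof, place the minimizer at $0$. A *nest* is a Hausdorff-continuous family $(K_t)_{t\ge0}$ of compact convex sets covering the plane, with $K_0=\{0\}$ and $K_s\subset\operatorname{int}K_t$ for $s<t$. Call it *admissible* if, for every $t$,

- (A1) every ray of $\mathcal S$ that meets $K_t$ has its origin in $K_t$;
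- (A2) no ray of $\mathcal S$ contains a nondegenerate segment of $\partial K_t$.

The next lemma is used to remove the flat parts of the boundaries.

**Lemma 3.2**
Let $(K_t)$ be an admissible nest, $u$ a unit vector and $\varepsilon>0$. There is an admissible nest $(K'_t)$ with $K_t\subset K'_t\subset K_{t+\varepsilon}$ such that, for every $t>0$, the point of $\partial K'_t$ on the ray $(0,u)$ is an extreme point of $K'_t$.

**Proof**
Let $m(t)$ be the point of $\partial K_t$ on $(0,u)$. Its norm is continuous and strictly increasing.

Let $Z$ consist of $(0,0)$ and all pairs $(t,s)$, $0\le t\le s$, for which some ray of $\mathcal S$ meets $[m(t),m(s)]$ while its line misses $\operatorname{int}K_t$. The set $Z$ is closed, by compactness of $\mathcal S$ and continuity of the nest. Using the maximum norm for the distance, put
$$t^+=t+\tfrac12\min\{\varepsilon,\operatorname{dist}((t,t),Z)\},\qquad K'_t=\operatorname{conv}\big(K_t\cup\{m(t^+)\}\big).$$
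The map $t\mapsto t^+$ is continuous and strictly increasing, and $0^+=0$. Hence $(K'_t)$ is a nest with the stated inclusions.

*Case 1: $t^+=t>0$.* Then $K'_t=K_t$, and some ray of $\mathcal S$ through $m(t)$ lies on a supporting line. If $m(t)$ were interior to a boundary segment, this ray would violate (A2). So $m(t)$ is extreme.

*Case 2: $t^+>t$.* Then $(t,t^+)\notin Z$. The point $m(t^+)$ lies outside $K_t$, so it is extreme in $K'_t$.

To prove (A1), take a ray of $\mathcal S$ meeting $K'_t$. If it meets $K_t$, use (A1) for $K_t$. If it misses the connected set $K_t\cup[m(t),m(t^+)]$, use Lemma 2.2. Otherwise it meets the segment and misses $K_t$. Since $(t,t^+)\notin Z$, its line meets $K_t$, necessarily behind the origin. The origin again lies in $K'_t$.

To prove (A2), suppose that $(a,v)\in\mathcal S$ contains a segment of $\partial K'_t$. Its line supports $K'_t$, and the ray passes through an extreme point $x\ne a$ of $K'_t$. We cannot have $x=m(t^+)$, since $(t,t^+)\notin Z$. Thus $x\in K_t$, and $a\in K_t$ by (A1). Then $[a,x]\subset\partial K_t$, contrary to (A2). □

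**Proof of Proposition 3.1**
Let $g$ be the unimodal function. The sets $K_t=\operatorname{conv}\{g\le t\}$ form a nest. A ray of $\mathcal S$ that meets $\{g\le t\}$ has its origin there, so Lemma 2.2 gives (A1). A ray $(a,v)$ violating (A2) would lie on a supporting line and pass through an extreme point $x\ne a$. Then $g(a)<g(x)\le t$, which puts $a$ in the interior of $K_t$. This is impossible, so the nest is admissible.

Choose unit vectors $u_1,u_2,\dots$ so that each member of a countable dense set occurs infinitely often. Apply Lemma 3.2 successively with $u_j$ and numbers $\varepsilon_j\le2^{-j}$, obtaining nests $(K^j_t)$. Put
$$\varphi_j(x)=\min\{t:x\in K^j_t\}.$$
This function is continuous and quasiconvex, it equals $t$ exactly on $\partial K^j_t$, and it increases strictly on half-lines from $0$. Moreover $\varphi_{j}-\varepsilon_{j+1}\le\varphi_{j+1}\le\varphi_{j}$.

Let $T_j$ be the compact set of triples $(p,x,q)$ such that

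- $x\in[p,q]$, $\ \|p\|,\|q\|\le j$ and $\|p-x\|,\|q-x\|\ge1/j$;
- either $x$ lies on $(0,u_j)$, or $[p,q]$ lies on a line through $0$.

For these triples $\varphi_j(x)<\max\{\varphi_j(p),\varphi_j(q)\}$. In the first alternative this is the extreme point property, and in the second it is radial monotonicity. By compactness the difference is at least some $\eta_j>0$. We choose the later numbers so that $\sum_{i>j}\varepsilon_i<\eta_j$.

The $\varphi_j$ converge uniformly to a continuous quasiconvex function $f\ge0$ with $f(0)=0$ and bounded level sets. The strict inequalities on every $T_j$ survive in the limit. Every nondegenerate segment contains a triple from some $T_j$, so $f$ is constant on no such segment. A quasiconvex function with this property is strictly quasiconvex. Indeed, for $x$ between $p$ and $q$, the equality $f(x)=\max\{f(p),f(q)\}$ would make $f$ constant on $[p,x]$ or on $[x,q]$.

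By (A1), the origin of a ray of $\mathcal S$ minimizes each $\varphi_j$, and hence $f$, on that ray. The minimizer of $f$ there is unique, so $f$ rises along the ray. □

## 4. THE BICRITERIA PROBLEM

**Lemma 4.1**
The Pareto set of two criteria $f,g$ with distinct minimizers $p,q$ is a separated arc from $p$ to $q$.

**Proof**
For $f(p)\le t\le f(q)$, let $\gamma(t)$ minimize $g$ on $\{f\le t\}$. Then $f(\gamma(t))=t$, since otherwise a small step towards $q$ would decrease $g$. By uniqueness of minimizers, these points are exactly the Pareto-optimal ones. Thus $f$ maps the compact Pareto set bijectively onto an interval, and its inverse $\gamma$ is continuous. Pareto-optimality also shows that $g\circ\gamma$ is strictly decreasing.

Let $N$ consist of the pairs $(t,n)$ for which
$$\langle n,x-\gamma(t)\rangle\ge0\ \Rightarrow\ f(x)\ge t,\qquad \langle n,x-\gamma(t)\rangle\le0\ \Rightarrow\ g(x)\ge g(\gamma(t)).$$
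This set is compact and satisfies (2). The open convex sets $\{f<t\}$ and $\{g<g(\gamma(t))\}$ are disjoint, and each has $\gamma(t)$ on its boundary unless it is empty. A separating line, or a supporting line if one set is empty, supplies $n$ for each $t$. □

We need the converse in a form that also controls prescribed rays. We use the theorem of Bing (1949) and Moise (1949): *a compact, connected, locally connected metric space admits a geodesic metric inducing its topology.*

**Proposition 4.1**
Let $E\subset\mathbb R^2$ be compact, connected and locally connected. Let $\mathcal R$ be a compact, possibly empty, set of exits of $E$, and let $\Gamma\subset E$ be a separated arc. Then $\Gamma$ is the Pareto set of two criteria that rise along all rays of $\mathcal R$.

**Proof**
Take $\gamma$ and $N$ as in Definition 2.2. Let $\mathcal R'$ consist of the rays $(\gamma(t),v)$ with $v\perp n$ for some $(t,n)\in N$. It is a compact set of exits of $\Gamma$.

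The function $\gamma(t)\mapsto t$ is unimodal on $\Gamma$. We extend it by two applications of Lemma 3.1.

1. Extend it from $\Gamma$ to $E$, using a geodesic metric on $E$. Here $\mathcal C$ consists of the pairs $(a,x)$ with $x\in E$ on a ray of $\mathcal R'$ with origin $a$.
2. Extend the result from $E$ to the Euclidean plane. Now $\mathcal C$ consists of the pairs $(a,x)$ with $x$ on a ray of $\mathcal R\cup\mathcal R'$ with origin $a$. The hypothesis of the lemma holds for $\mathcal R'$ by the first step, and for $\mathcal R$ because its rays are exits of $E$.

Proposition 3.1 now gives a criterion $f$ with minimizer $\gamma(0)$ that rises along $\mathcal R\cup\mathcal R'$. Reversing the arc gives such a criterion $g$ with minimizer $\gamma(1)$.

Let $0<t<1$ and $(t,n)\in N$. On the line through $\gamma(t)$ orthogonal to $n$, both criteria are minimized at $\gamma(t)$. The convex sets $\{f<f(\gamma(t))\}$ and $\{g<g(\gamma(t))\}$ therefore miss this line. They contain $\gamma(0)$ and $\gamma(1)$ respectively, so they lie on opposite sides of it. Hence $\gamma(t)$ is Pareto-optimal.

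The Pareto set contains $\Gamma$ and, by Lemma 4.1, is an arc with the same ends. So it equals $\Gamma$. □

Taking $E=\Gamma$ and $\mathcal R=\emptyset$ gives the following.

**Corollary 4.1**
The Pareto sets of two criteria are exactly the single points and the separated arcs.

## 5. THE MULTI-CRITERIA PROBLEM

We state the general result first. Two lemmas then establish the necessity of its conditions.

**Theorem 5.1**
A set $E\subset\mathbb R^2$ with more than one point is the Pareto set of finitely many continuous, strictly quasiconvex functions with bounded level sets if and only if

- (a) $E$ is compact and connected;
- (b) $E$ is externally visible;
- (c) $\partial E$ is covered by finitely many separated arcs contained in $E$.

If $E$ is the Pareto set of $Q$ criteria, then $Q(Q-1)/2$ arcs suffice in (c). If (a)–(c) hold with $m$ arcs, then $2m$ criteria suffice.

In the two lemmas, $E=\mathcal X^*_{\rm par}(f_1,\dots,f_Q)$ has more than one point. The first is an analogue of the existence of a Lindahl equilibrium from a given status quo (cf. Foley, 1970). In the plane it has a direct proof.

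**Lemma 5.1**
The rays with origin in $E$ along which all the $f_i$ rise form a compact set $\mathcal R$ of exits covering $\mathbb R^2\setminus E$.

**Proof**
A criterion rises along a ray exactly when the origin minimizes it on the ray. This is a closed condition, so $\mathcal R$ is compact. Its rays are exits because each origin dominates the rest of its ray.

Let $x\notin E$. The unit vectors pointing from $x$ into the open convex set $U(x)$ form a nonempty open arc $D$ of length at most $\pi$.

For a unit vector $u$, let $s_i(u)$ minimize $s\mapsto f_i(x+su)$ over $s\ge0$. Put
$$s(u)=\min_i s_i(u),\qquad b(u)=x+s(u)u.$$
These functions are continuous, and $s(u)>0$ exactly when $u\in D$. For $u\in D$, all criteria rise along the ray $(b(u),-u)$, which contains $x$. It remains to find $u\in D$ with $b(u)\in E$.

Suppose there is none. For each $u\in D$, the set $U(b(u))$ is then nonempty and convex. It misses the line $x+\mathbb Ru$, because one criterion is minimized on that line at $b(u)$. Hence $\det(u,y-x)$ has the same nonzero sign for all $y\in U(b(u))$.

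This sign is locally constant in $u$, since such a point $y$ stays in $U(b(u'))$ for $u'$ near $u$. So it is constant on $D$.

Now fix $y\in U(x)$. As $u$ approaches either end of $D$, we have $b(u)\to x$, so eventually $y\in U(b(u))$. But the direction of $y-x$ is interior to $D$. Thus $\det(u,y-x)$ has opposite signs near the two ends, a contradiction. □

The second lemma is the known reduction of the boundary to two criteria (Ward, 1989; Malivert and Boissard, 1994; Fernández *et al.*, 2001). It follows quickly from the first.

**Lemma 5.2**
Every $a\in\partial E$ belongs to $\mathcal X^*_{\rm par}(f_i,f_j)$ for two criteria with distinct minimizers.

**Proof**
If $a$ minimizes some $f_i$, take any $f_j$ with another minimizer. One exists because $E\ne\{a\}$.

Otherwise, take rays of $\mathcal R$ through points outside $E$ tending to $a$. A limit ray belongs to $\mathcal R$ and contains $a$, so it has the form $(a,v)$.

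The directions from $a$ into $\{f_i<f_i(a)\}$ form a nonempty arc $D_i$ that misses $v$. Thus the $D_i$ are intervals of the line $S^1\setminus\{v\}$. They have no common point, since a short step in a common direction would dominate $a$. By Helly's theorem on the line, two of them are disjoint. The corresponding criteria have the required property. □

**Proof of Theorem 5.1**
Condition (a) is necessary by Lemma 2.1, condition (b) by Lemma 5.1, and condition (c) by Lemmas 4.1 and 5.2.

Conversely, assume (a)–(c), with exits $\mathcal R$ and arcs $\Gamma_1,\dots,\Gamma_m$. We first check that $E$ is locally connected. Only a boundary point $a$ needs attention. From a nearby point of $E$, move straight towards $a$ until one of the arcs is first met. This segment lies in $E$. If the point is close enough to $a$, the arc that is met contains $a$, and a small subarc leads to $a$. Thus nearby points are joined to $a$ by small paths in $E$.

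By Proposition 4.1, each $\Gamma_k$ is the Pareto set of two criteria that rise along $\mathcal R$. Consider all $2m$ criteria together. Every point outside $E$ lies on a ray of $\mathcal R$ and is dominated by its origin. Every point of $\partial E$ is Pareto-optimal for one pair, and therefore for the whole family. By Lemma 2.1(3), the Pareto set is $E$. □

## 6. THE ROBUST MINISUM LOCATION PROBLEM

A *polygonal set* is a finite union of closed triangles and segments. Fix a triangulation of such a set $E$. A *corner* is a vertex $a$ together with one of the open sectors that make up the complement of $E$ near $a$. An exit *leaves through* the corner if it starts at $a$ and its initial part lies in that sector.

**Theorem 6.1**
For a connected polygonal set $E\subset\mathbb R^2$ with more than one point, the following are equivalent.

- (i) $E$ is the Pareto set of finitely many criteria.
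- (ii) An exit leaves through every corner of $E$.
- (iii) $E$ is the Pareto set of finitely many worst-case costs $C_W$ in $\mathbb R^2$.
- (iv) $E\times\{0\}$ is the Pareto set of finitely many regrets $R_W$ in $\mathbb R^3$.

Such a set is also the Pareto set of finitely many rectilinear regrets in $\mathbb R^2$. In all three models, two decision makers per boundary edge suffice.

To obtain convex functions we need exits with some clearance. For $0<c<1$, call a ray $(a,v)$ with $a\in E$ a *$c$-exit* if $\operatorname{dist}(a+\tau v,E)\ge c\tau$ for all $\tau\ge0$.

**Lemma 6.1**
If (ii) holds, then for some $c$ the $c$-exits cover $\mathbb R^2\setminus E$.

**Proof**
A bounded component of the complement would have a corner without an exit. So the complement is the outer face of the connected edge graph. The boundary walk of this face alternates between corners and free sides of edges. Fix one exit through each corner.

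*Step 1: joining consecutive exits.* Consider a free side of an edge $[p,q]$. Draw the edge horizontally, with $p$ on the left and the free side above. The exits through the adjacent corners have angles $\theta_p\in(0,2\pi)$ and $\theta_q\in(-\pi,\pi)$. We move the first continuously into the second.

- If $\theta_p<\theta_q$, the exits cross at a point $z$ above the edge. Move the origin from $p$ to $q$, keeping the ray through $z$.
- If $\theta_p\ge\theta_q$, choose $\theta\in[\theta_q,\theta_p]\cap(0,\pi)$. Rotate about $p$ from $\theta_p$ to $\theta$, translate to $q$, and rotate about $q$ from $\theta$ to $\theta_q$.

In both cases there is $c'>0$ such that every ray of the motion satisfies
$$\operatorname{dist}(a+\tau v,[p,q])\ge c'\tau. \tag{3}$$

Let $\Sigma$ be the union of the intermediate rays, with their origins and the point $z$ omitted. It is open, and its boundary lies in the union of $[p,q]$ and the two fixed exits. By (3), its points near $[p,q]$ have small $\tau$. They lie in the two corners or along the free side, and hence outside $E$.

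Therefore $\Sigma\cap E$ is open and closed in $E$. It omits $p$, so it is empty. All rays of the motion are exits.

*Step 2: clearance.* The closed region $T$ swept by the motion is a finite union of convex polyhedra, and $T\cap E=[p,q]$. For intersecting convex polyhedra $P$ and $P'$, the bound of Hoffman (1952) gives $\operatorname{dist}(x,P\cap P')\le H\operatorname{dist}(x,P')$ for $x\in P$, with a constant $H$. Apply this to the convex pieces of $T$ and $E$. Disjoint pieces are at positive distance, and $E$ is bounded. We obtain
$$\operatorname{dist}(x,[p,q])\le H'\operatorname{dist}(x,E)\qquad(x\in T).$$
Together with (3), this shows that all rays of the finitely many motions are $c$-exits for one $c$.

*Step 3: covering.* The motions combine into a closed path $(a(s),v(s))$ of exits. For $\tau>0$, the loop $s\mapsto a(s)+\tau v(s)$ avoids $E$. For small $\tau$ it follows the boundary walk once, just outside $E$, so its winding number about the points of $E$ is $\pm1$. The same then holds for all $\tau$.

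Let $x\notin E$. For large $\tau$ the loop avoids a disc containing $E$ and $x$, so it has winding number $\pm1$ about $x$. For small $\tau$ this number is zero, because $x$ can be joined to infinity outside a neighbourhood of $E$. Hence some loop passes through $x$. □

**Lemma 6.2**
Let $e$ be an edge of $E$ and $0<c<1$. There are $\kappa>0$ and a convex piecewise linear function $F_e\ge0$, vanishing exactly on $e$, such that every $c$-exit satisfies
$$F_e(a+\tau v)\ge F_e(a)+\kappa\tau\qquad(\tau\ge0). \tag{4}$$

**Proof**
Write $c=\sin3\beta$ with $0<\beta<\pi/6$. Let $G$ be the edge graph, and let $\rho(b)$ be the distance within $G$ from $b$ to $e$. This function is piecewise linear, so $|\rho(b)-\rho(b')|\le L\|b-b'\|$ for some $L>0$. Put $\varepsilon=(\sin\beta)/L$.

Let $S_t$ be the union of the closed discs with centre $b\in G$, $\rho(b)\le t$, and radius $\varepsilon(t-\rho(b))$. It is compact and connected.

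Choose finitely many unit vectors $n_k$ with angular gaps at most $\beta$, including the four directions parallel or orthogonal to $e$. The support functions
$$h_k(t)=\max_{x\in S_t}\langle n_k,x\rangle=\max_{\rho(b)\le t}\big[\langle n_k,b\rangle+\varepsilon(t-\rho(b))\big]$$
are continuous and piecewise linear, with finitely many pieces. Their slopes lie in some interval $[\varepsilon,\Lambda]$. Let $t_k$ be the inverse of $h_k$, extended by zero to the left of $h_k(0)$.

Let $\psi$ be the continuous piecewise linear function with $\psi(0)=0$ and initial slope one, whose slope is multiplied by $\Lambda/\varepsilon$ at every breakpoint of any $h_k$. Each ratio $\psi'/h_k'$ is non-decreasing. Hence each $\psi\circ t_k$ is convex, and its positive slopes are at least $1/\Lambda$. Define
$$F_e(x)=\max_k\psi\big(t_k(\langle n_k,x\rangle)\big).$$

This function vanishes on $e$. The four special directions give $F_e(x)\ge\operatorname{dist}(x,e)/(2\Lambda)$. So (4) holds for $a\in e$ whenever $\kappa\le c/(2\Lambda)$.

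Now let $(a,v)$ be a $c$-exit with $a\notin e$. Note that $a\in\partial E\subset G$. Put $t^*=\max_kt_k(\langle n_k,a\rangle)>0$ and let $0\le t<t^*$. Some $n_l$ satisfies $\langle n_l,a\rangle>h_l(t)$. Therefore $a\notin\operatorname{conv}S_t$ and $\rho(a)>t$.

Let $V$ be the closed wedge with apex $a$, axis $v$ and half-angle $2\beta$. For $b\in E\setminus\{a\}$, the angle between $b-a$ and $v$ is at least $3\beta$. Thus, for $b\in G$ with $\rho(b)\le t$,
$$\operatorname{dist}(b,V)\ge\|b-a\|\sin\beta\ge\varepsilon(\rho(a)-\rho(b))>\varepsilon(t-\rho(b)).$$
So $S_t$ misses $V$. By Lemma 2.2, applied to every ray of $V$ from $a$, its convex hull also misses $V$.

Separation now gives a unit vector $n$ with $\langle n,x-a\rangle<0$ on $S_t$ and $\langle n,x-a\rangle\ge0$ on $V$. Its angle with $v$ is at most $\pi/2-2\beta$.

The unit vectors satisfying the strict inequality on $S_t$ form an arc containing both $n$ and $n_l$. This arc therefore contains some $n_k$ within angle $\beta$ of $n$. For this index,
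$$\langle n_k,v\rangle\ge\sin\beta,\qquad t_k(\langle n_k,a\rangle)>t.$$
Let $t$ increase to $t^*$. As there are finitely many indices, one with $\langle n_k,v\rangle\ge\sin\beta$ attains the maximum defining $F_e(a)$. This gives (4) whenever $\kappa\le(\sin\beta)/\Lambda$. □

**Proof of Theorem 6.1**

*(i) implies (ii).* Take points tending to the vertex from inside a corner, and take exits through them from the compact set in Lemma 5.1. A limit exit starts at the vertex. Beyond the chosen points, the approximating rays stay in the sector until they leave a fixed small disc. So the limit exit starts in the closure of the sector. It avoids $E$, and hence leaves through the corner.

*(ii) implies (iii) and (iv).* Take $c$ from Lemma 6.1. For every boundary edge $e=[p,q]$, introduce the two criteria
$$MF_e(x)+\|x-p\|^2,\qquad MF_e(x)+\|x-q\|^2. \tag{5}$$
For large $M$, inequality (4) shows that all of them rise along all $c$-exits. Hence every point outside $E$ is dominated.

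The point $\lambda p+(1-\lambda)q$ uniquely minimizes the combination of the two functions (5) with weights $\lambda$ and $1-\lambda$. So $\partial E$ consists of Pareto-optimal points. By Lemma 2.1(3), the Pareto set is $E$.

After adding a constant and completing squares, each function (5) has the form
$$\max_j\big(\|x-y_j\|^2+r_j^2\big),\qquad r_j>0.$$
The scenario with weight $1/2$ at each of the points $y_j\pm(r_j,0)$ has cost $\|x-y_j\|^2+r_j^2$. This proves (iii).

In $\mathbb R^3$, use for each $j$ two scenarios, concentrated at $(y_j,r_j)$ and at $(y_j,-r_j)$. By (1), the regret is
$$R_W(x,\xi)=\max_j\big(\|x-y_j\|^2+(|\xi|+r_j)^2\big).$$
Every point $(x,\xi)$ with $\xi\ne0$ is dominated by $(x,0)$, and for $\xi=0$ we recover the planar criteria. This proves (iv).

*(iii) or (iv) implies (i).* For (iii) there is nothing to prove. For (iv), restrict the regrets to the plane. Every point of the plane outside $E$ is dominated by a point of $E\times\{0\}$, since the proof of Lemma 2.1(2) works in any dimension. So the restricted criteria have Pareto set $E$.

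*The rectilinear model.* Let $u_e$ be a unit vector along $e$, and replace (5) by the two functions $MF_e(x)\pm\langle u_e,x\rangle$. For large $M$ these rise along all $c$-exits, and none of their affine pieces is constant.

No point $y\ne x$ is at least as good as a point $x\in E$ for all these functions. Otherwise prolong $[y,x]$ to a point $z$ of a boundary edge $e$. By convexity, $y$ is at least as good as $z$. Adding the two inequalities for $e$ gives $F_e(y)=0$. They then give $\langle u_e,y\rangle=\langle u_e,z\rangle$, so $y=z$, which is impossible.

Rescale each function and add a constant, so that each affine piece $\langle g,x\rangle+d$ satisfies $\|g\|_\infty\le1$ and $E\subset[-r,r]^2$, where $r=d/\|g\|_1$. For this piece take the scenario with weights
$$\tfrac14(1-\sigma_1g_1)(1-\sigma_2g_2)\quad\text{at the points }r(\sigma_1,\sigma_2),\qquad\sigma_1,\sigma_2=\pm1.$$
On the square its rectilinear cost is $2r+\langle g,x\rangle$, and its optimal cost is $2r-r\|g\|_1$. Its regret therefore equals $\langle g,x\rangle+d$ on the square. By convexity it is at least that large elsewhere.

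The worst-case regrets thus agree with our functions on $E$ and are no smaller outside. Points of $E$ remain undominated, and every other point is still dominated by the origin of a $c$-exit. □

For a triangulation with $k$ edges, condition (ii) can be checked in $O(k^2\log k)$ time. It suffices to sort, around each vertex, the angular intervals subtended by the edges.

**Example 6.1**
Let $E_s$ be the chain through $(0,1)$, $(0,0)$, $(1,1)$ and $(s,2)$. If $s\le0$, every ray in the acute corner at $(0,0)$ hits the last segment. So this three-segment chain is not the Pareto set of any finite family of criteria, although it is contractible.

If $s>0$, a nearly vertical ray escapes through that corner, and the other corners have exits as well. Then $E_s$ occurs in all three location models.

**Example 6.2**
The third dimension in (iv) cannot always be dropped. Let $E$ be the chain through $(0,0.1)$, $(0,1)$, $(1,1)$, $(1,0)$ and $(0.1,0)$. It is the boundary of a convex pentagon with one short side removed. Every inner corner has an exit through the gap, so (ii) holds.

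Suppose that $E$ were the Pareto set of planar regrets $R_W$. By Lemmas 5.2 and 4.1, its end $(0,0.1)$ is an end of a bicriteria arc, so it minimizes one of them. Let $r=\sqrt{R_W}$ for that decision maker. By (1), $r$ is $1$-Lipschitz.

By Lemma 5.1, each interior point of the pentagon lies on an exit along which $r$ increases. This exit passes through the gap. Hence $r\le\min r+0.1\sqrt2$ throughout the pentagon. But a step of length $1/4$ from $(1/2,1/2)$, directly away from a farthest point $x(w)$, stays in the pentagon and increases $r$ by $1/4$. This is a contradiction.

## 7. CONCLUSIONS

For continuous, strictly quasiconvex criteria with bounded level sets, planar Pareto sets are described completely by the conditions of Theorem 5.1. For connected polygonal sets, external visibility is the only restriction, and robust minisum models produce every set that satisfies it.

Four questions remain open.

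- For non-polygonal sets we have constructed strictly quasiconvex criteria. We have not determined when they can be chosen convex.
- The least number of criteria is bounded by Theorem 5.1, but not determined exactly.
- The planar squared Euclidean regret model produces a smaller class of polygonal sets, by Example 6.2. We have not characterized that class.
- Lemma 2.2 fails in $\mathbb R^3$, so a characterization in higher dimensions needs a different argument.
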